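# The Error Exponents of Optimal Filter Banks with Specified Composite Response

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which exponentially small errors can be attained by long FIR filter banks under specifications on finitely many linear combinations of the filters, such as the composite response. The bands are fixed but arbitrary, the desired responses are piecewise constant, and the criterion is min–max or mean square. For one filter, the answer is classical and is given by a Green function. For a bank, it is given by the largest family of subharmonic functions, one for each linear combination, that respects the specifications and the triangle inequality.**

For uniform complex banks of at least three filters, we obtain the entire tradeoff between the exponents of the individual errors and of the composite error. It has an explicit threshold, up to which relaxing the composite response gains nothing in the exponent.

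We also treat nonuniform complex banks of at least three filters, with equal transition widths and some bandwidth that is an irrational multiple of $\pi$. For these, every window design with cutoffs at the transition centers is exponentially worse than the optimal bank with flat composite response.

## I. Introduction

The filters of an analysis bank are usually required to sum to a specified response, most often a flat one. Filters designed separately do not meet this requirement. The window method [2] meets it exactly, but restricts the design. The designer therefore needs to know how accurate a bank of given length can be, and how this depends on the tolerance of the composite response.

Dembo and Malah [1] formulated the design as a constrained approximation problem. For uniform complex banks, they proved that some optimal solution consists of translates of one prototype. When the composite response is exactly flat, this prototype is a Nyquist filter [3], [4], and they showed that a suitable window produces it. They did not determine the optimal error, and they noted that their window design need not be close to optimal for nonuniform banks.

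For a single filter the optimal error is well understood. Fuchs [5] expressed its exponential rate through the Green function of the complement of the bands. Shen and Strang [6] applied this to equiripple filters, and Eremenko and Yuditskii [7] found exact asymptotics for two bands. Chen and Zhang [8] recently used this theory to find the exponent of optimal sampling kernels. All these problems involve one unknown function. In a bank, each filter is bounded both by its own specification and, through the composite response, by the other filters. The linear combinations that are best controlled change with the frequency, and in general no fixed change of basis separates the problem. We know of no published counterpart of the scalar theory for such specifications.

Section II supplies one. Theorem 1 is a necessary and sufficient condition for a list of exponentially small tolerances to be achievable, for piecewise constant specifications on arbitrary fixed bands. Section III deduces the exact exponents of complex banks, uniform or not, with a tolerance on a flat composite response.

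Section IV treats the uniform problem of [1] with at least three filters, for every exponentially small tolerance. The tradeoff is given by a convex problem for two scalar functions, and its flat part is found explicitly. Section V shows that the optimality of windows in [1] fails by an exponential factor for almost all placements of three or more equally wide transition bands, when the cutoffs are at their centers. Section VI concludes, and the proofs are collected in the Appendix.

Several tools are borrowed. Families of subharmonic functions arising from linear combinations of holomorphic functions were used in value distribution theory by Eremenko and Sodin [9], [10]. Our gauges are the logarithms of non-Archimedean norms [11]. Duality with Cauchy transforms is a classical route to the scalar Bernstein–Walsh theorem (cf. [12]), and the regularization in the proof of Lemma 2 comes from the theory of viscosity solutions [13].

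## II. Achievable Specifications for Arbitrary Filter Banks

### A. The Design Problem

A) A bank of $N$ filters of length $2L+1$ is a function
$$H(z)=(H_1(z),\dots,H_N(z))=\sum_{k=-L}^{L}a_kz^{-k},\qquad a_k\in V\triangleq\mathbb C^N .$$
These functions form the space $\mathcal P_L$. The frequency response is the restriction of $H$ to the unit circle $\mathbb T$, where $z=e^{i\theta}$. The space of linear forms on $V$ is $V'$.

B) A *specification* is a finite list $(I_m,\xi_m,d_m,\alpha_m)$. Here $I_m$ is $\mathbb T$ or a closed arc of positive length, the nonzero forms $\xi_m$ span $V'$, $d_m\in\mathbb C$, and $\alpha_m>0$. The $m$th item asks that $\xi_m(H)$ be within $e^{-\alpha_mL}$ of $d_m$ on $I_m$. The arcs may overlap.

C) The optimal normalized error is
$$\epsilon_L\triangleq\min_{H\in\mathcal P_L}\max_m\ e^{\alpha_mL}\,\|\xi_m(H)-d_m\|_{I_m},\tag{1}$$
with either the $L_\infty$ or the $L_2$ norm.

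*Definition:* The specification is *achievable* if $\limsup_{L\to\infty}L^{-1}\log\epsilon_L\le0$.

By Videnskii's inequality [14], a trigonometric polynomial $h$ of degree $L$ satisfies, on a fixed arc $I$,
$$\sup_I|dh/d\theta|\le C_IL^2\sup_I|h| .\tag{2}$$
Hence $\sup_I|h|=O(L)\|h\|_{L_2(I)}$, and the two criteria have the same exponents. Weights that are bounded above and away from zero on the arcs do not change the exponents either.

### B. The Extremal Potential

The exponential size of a sum is at most that of its larger term. This suggests the following notion.

*Definition:* A *gauge* on a finite-dimensional space is a function $\xi\mapsto u_\xi\in[-\infty,\infty)$ with
$$u_0=-\infty,\qquad u_{c\xi}=u_\xi\ \ (c\ne0),\qquad u_{\xi+\xi'}\le\max(u_\xi,u_{\xi'}).\tag{3}$$
It is *finite* if $u_\xi>-\infty$ for $\xi\neq0$. A *coupled potential* on an open set is a family of gauges $u(z)$ such that each $u_\xi(z)$ is subharmonic in $z$. The constant $-\infty$ counts as subharmonic.

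The sublevel sets of a gauge form a flag of subspaces. A basis $(\phi_k)$ is *adapted* to $u$ if $u_{\sum c_k\phi_k}=\max\{u_{\phi_k}:c_k\ne0\}$. Any two flags, and so any two gauges, have a common adapted basis [11, Sec. 5].

A finite gauge $u$ on $V'$ has the *dual*
$$t_v\triangleq\min\{u_\xi:\xi(v)\ne0\},\qquad v\in V\setminus\{0\}.\tag{4}$$
If $(\phi_k)$ is adapted to $u$, the minimum can be restricted to the $\phi_k$. Thus $-t$ is a gauge on $V$, the dual basis $(v_k)$ is adapted to it, and $t_{v_k}=u_{\phi_k}$.

Put $\mathbb C_0\triangleq\mathbb C\setminus\{0\}$ and $q(z)\triangleq|\log|z||$. A coupled potential on $\mathbb C_0$, indexed by $V'$, is *admissible* if
$$u_\xi\le q+O(1)\ \text{ for all }\xi,\qquad u_{\xi_m}\le-\alpha_m\ \text{ on }I_m\ \text{ for all }m.\tag{5}$$

*Lemma 1:* There is a largest admissible potential $g$. It satisfies $g(1/\bar z)=g(z)$. The functions $g_\xi-q$, $\xi\ne0$, are uniformly bounded and equicontinuous.

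We call $g$ the *extremal potential*. The next lemma is what makes the bounds given by $g$ attainable. For gauges $u$ on $V'$ and $w$ on $V$, let
$$\langle u,w\rangle\triangleq\inf\ \max_k\,(u_{\phi_k}+w_{v_k}),\tag{6}$$
where the infimum is over all pairs of dual bases $(\phi_k)$, $(v_k)$.

*Lemma 2:* a) If $u$ is finite with dual $t$, then $\langle u,w\rangle=\max_{v\neq0}(t_v+w_v)$, and every basis adapted to $u$ attains the infimum.

b) If $u$ and $w$ are coupled potentials on an open set, then $\langle u(z),w(z)\rangle$ is subharmonic there.

### C. The Characterization

*Theorem 1:* For any specification, with extremal potential $g$, the following are equivalent.

a) The specification is achievable.

b) $\liminf_{L\to\infty}L^{-1}\log\epsilon_L\le0$.

c) There is a step function $D:\mathbb T\to V$, with finitely many jumps, such that $\xi_m(D)=d_m$ almost everywhere on each $I_m$ and, for every $\xi\in V'$, the function $\xi(D)$ jumps only at points where $g_\xi\ge0$.

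*Remarks:*

1) In terms of the dual $t$ of $g$, a jump $v$ is permitted at $\zeta$ exactly when $t_v(\zeta)\ge0$.

2) For $N=1$ and a common exponent $\alpha$, the function $g+\alpha$ is the sum of the Green functions of the complement of the bands with poles at $0$ and $\infty$. Theorem 1 then gives the exponent of [5], [6].

3) Real banks, in which each filter has two symmetric passbands, are covered, and so are bandpass composite responses. For real symmetric specifications, averaging $H(z)$ with $\overline{H(\bar z)}$ gives real coefficients without increasing the error.

## III. Filter Banks with Specified Composite Response

Divide $\mathbb T$, in cyclic order, into closed passbands $P_j$ and open transition bands $T_j$, all of positive length:
$$P_1,T_1,P_2,T_2,\dots,P_N,T_N,\qquad N\ge2 .$$
Indices are taken modulo $N$. With exponent $\alpha$, we ask that $H_j$ approximate $1$ on $P_j$ and $0$ outside $T_{j-1}\cup P_j\cup T_j$. With exponent $\beta$, we ask that the composite response $\Sigma(H)\triangleq\sum_jH_j$ approximate $1$ on $\mathbb T$.

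Subtracting $(\Sigma(H)-1)/N$ from each filter makes the bank exactly flat. So every $\beta\ge\alpha$ is equivalent to exact flatness, and it suffices to consider $\tau\triangleq\alpha-\beta\ge0$.

Let $e_j$ be the unit vectors, $e_j'$ the coordinate forms, and $\ell_j\triangleq e_{j+1}-e_j$. Let $g^\tau$ be the largest coupled potential such that $u_\xi\le q+O(1)$ and
$$u_{e_j'}\le0\ \text{ on }\mathbb T\setminus(T_{j-1}\cup T_j),\qquad u_\Sigma\le\tau\ \text{ on }\mathbb T.\tag{7}$$
With $t^\tau$ its dual, define the nondecreasing function
$$\Gamma(\tau)\triangleq\min_j\ \sup_{\zeta\in T_j}t^\tau_{\ell_j}(\zeta).\tag{8}$$

*Theorem 2:* For $0<\beta\le\alpha$, the pair $(\alpha,\beta)$ is achievable if and only if $\alpha\le\Gamma(\alpha-\beta)$. In particular, the optimal error of a bank with exactly flat composite response is $e^{-\Gamma(0)L+o(L)}$.

*Remark:* For $N=3$ and $\tau=0$, three functions suffice. Let $(h_1,h_2,h_3)$ be the largest triple of subharmonic functions with $h_j\le q+O(1)$, with $h_j\le0$ on $\mathbb T\setminus(T_{j-1}\cup T_j)$, and whose maximum is attained at least twice at every point. Then
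$$\Gamma(0)=\min_j\sup_{T_j}\min(h_j,h_{j+1}).$$
Indeed, $(g^0_{e_j'})$ is such a triple, because $g^0_\Sigma\le q\le g^0_{e'_j}$. Conversely, the triple defines a coupled potential on $V'/\mathbb C\Sigma$, in which the line of $e_j'$ receives $h_j$ and every other line receives $\max_jh_j$.

## IV. The Tradeoff for Uniform Filter Banks

Let $N\ge3$, and let $T_j$ have center $\theta_j=(2j+1)\pi/N$ and half-width $a<\pi/N$. This is a complex uniform design problem in the sense of [1], so its optimum is attained by translates of one prototype. Put
$$\kappa\triangleq\frac{N-1}{N},\qquad \gamma(\kappa,a)\triangleq2\kappa\operatorname{arccosh}\sec\frac{a}{2\kappa}.$$

Consider real functions $p$ on the half-strip $0<x<\pi\kappa$, $y>0$, and $c$ on the half-strip $0<x<\pi/N$, $y>0$. Minimize
$$\frac12\iint|\nabla p|^2+\frac12\iint|\nabla c|^2-\int_0^a\big[p(x,0)+c(x,0)\big]dx\tag{9a}$$
subject to
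$$p(x,0)=0,\ \ c(x,0)=0\ \ (x>a),\qquad c(x,0)\le\tau,\qquad c(0,y)\le p(0,y).\tag{9b}$$
The functional is strictly convex and coercive in the Dirichlet norm, so it has a unique minimizer.

*Theorem 3:* For this uniform bank the following hold.

a) For every $\tau\ge0$, $\Gamma(\tau)=\lim_{x\downarrow0}p(x,0)$, where $(p,c)$ solves (9).

b) Let
$$\lambda_s(x)\triangleq\left(\frac{\cos Ns-\cos Nx}{\cos Nx-\cos Na}\right)^{1/2}.$$
There is a unique $s_*\in(0,a)$ with
$$\frac N\pi\int_{s_*}^a x\,\lambda_{s_*}(x)\,dx=2\kappa\log\sec\frac a{2\kappa}.\tag{10}$$
Put $\tau_*\triangleq\int_{s_*}^a\lambda_{s_*}(x)\,dx$. Then $\frac{\pi a}{4(N-1)}\le\tau_*<\gamma(\kappa,a)$, and
$$\Gamma(\tau)=\gamma(\kappa,a)\ \text{ for }\tau\le\tau_*,\qquad\Gamma(\tau)>\gamma(\kappa,a)\ \text{ for }\tau>\tau_* .$$

c) $\sup_\tau\Gamma(\tau)$ is strictly smaller than the exponent of optimal filters designed separately.

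*Remarks:*

1) By Theorem 2, the best individual exponent is $\gamma(\kappa,a)$ for every $\beta>\gamma(\kappa,a)-\tau_*$. It is strictly larger for $0<\beta<\gamma(\kappa,a)-\tau_*$. Thus a composite ripple exponentially larger than the stopband ripple can be allowed without any gain in the exponent.

2) By c), the loss relative to separate design does not tend to zero as $\beta\downarrow0$.

## V. Window Designs for Nonuniform Filter Banks

Now let the $T_j$ have a common half-width $a$ and arbitrary centers $\theta_j$. A *window design* is a bank
$$H_j(e^{i\theta})=\frac1{2\pi}\int_{\theta_{j-1}}^{\theta_j}W(\theta-x)\,dx,\tag{11}$$
where $W$ is any trigonometric polynomial of degree at most $L$ with mean $1$. Its composite response is exactly flat. For uniform banks, some window design is optimal [1, Theorem 3].

*Theorem 4:* Let $N\ge3$, and suppose that some $\theta_j-\theta_{j-1}$ is an irrational multiple of $\pi$. Then the smallest error among the designs (11) is $e^{-\gamma(1,a)L+o(L)}$, whereas $\Gamma(0)>\gamma(1,a)$.

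*Remark:* The exponent $\gamma(1,a)$ is already attained by the Dolph–Chebyshev window [15]. For these banks, optimizing the window does not improve the exponent, while leaving the window method does.

## VI. Conclusions

On the exponential scale, piecewise constant specifications on a filter bank are limited only by subharmonicity, applied to every linear combination of the filters, and by the triangle inequality. This determines the optimal exponents under a composite response specification, including the full tradeoff for uniform complex banks. The results concern fixed bands and $L\to\infty$. They do not give the subexponential factors, and for general nonuniform bands the exponent is characterized by (8) rather than by a closed formula.

## Appendix

We use three standard facts [16], [17].

F1) The upper semicontinuous regularization of a supremum, or of the upper limit of a sequence, of subharmonic functions that are locally uniformly bounded above is subharmonic. Let $f_L$ be holomorphic with values in $V$, with $L^{-1}\log|f_L|$ locally uniformly bounded above. Then the regularizations of $\limsup L^{-1}\log|\xi(f_L)|$ form a coupled potential, which we call the *growth potential* of $(f_L)$. By Hartogs' lemma, a continuous upper bound for it on a compact set also bounds $L^{-1}\log|\xi(f_L)|$ there, up to a uniform $o(1)$. The same holds with $V$ and $V'$ interchanged.

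F2) For a finite union $E$ of closed arcs of positive length, there is a continuous $G_E\ge0$ that vanishes on $E$, is harmonic on $\mathbb C_0\setminus E$, and has $G_E-q$ bounded. If $h\le q+O(1)$ is subharmonic on $\mathbb C_0$, and $h\le0$ on $E$ with finitely many exceptions, then $h\le G_E$.

F3) Closed countable sets are removable for subharmonic functions that are bounded above near them. A subharmonic function on $\mathbb C_0$ that is bounded above is constant.

Throughout, $A\triangleq\max_m\alpha_m$.

### Proof of Lemma 1

By F2, every admissible $u$ satisfies
$$u_{\xi_m}\le G_{I_m}-\alpha_m.\tag{A1}$$
Since the $\xi_m$ span $V'$, also $u_\xi\le\max_m(G_{I_m}-\alpha_m)$. Suprema and regularization preserve (3) and these continuous bounds. Hence the regularized supremum $g$ of all admissible potentials is admissible.

The potential $u_\xi=q-A$, $\xi\ne0$, is admissible, which gives the lower bound. So is $g(1/\bar z)$, which gives the symmetry.

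Let $\varrho(\nu)=\max_m\max_{z\in I_m}G_{I_m}(\nu z)$, which tends to $0$ as $\nu\to1$ in $\mathbb C$. By (A1), $g(\nu z)-\varrho(\nu)$ is admissible. Thus $g_\xi(\nu z)\le g_\xi(z)+\varrho(\nu)$ for all $\xi$. Together with the same inequality for $1/\nu$, this proves equicontinuity. ∎

### Proof of Lemma 2

a) Take any dual bases and any $v\ne0$. Since $v=\sum\phi_k(v)v_k$, there is a $k$ with $\phi_k(v)\ne0$ and $w_v\le w_{v_k}$. For this $k$ we also have $t_v\le u_{\phi_k}$. So $t_v+w_v\le\max_k(u_{\phi_k}+w_{v_k})$. For an adapted basis, $u_{\phi_k}=t_{v_k}$, and equality holds for one of the $v_k$.

b) *Regularization.* Fix a closed disk $K$ in the open set, and a smaller concentric open disk $U$. The infimum (6) commutes with decreasing limits, and such limits preserve subharmonicity. We may therefore truncate from below, and assume that all $u_\xi$ and $w_v$ with nonzero index are uniformly bounded on $K$. A uniform upper bound follows from (3) and a basis.

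Next replace $u_\xi(z)$ by
$$\sup_{z'\in K}\big[u_\xi(z')-n|z-z'|^2\big],$$
and do the same for $w$. The new families are gauges, and they decrease to the old ones as $n\to\infty$. For fixed $n$ they are uniformly Lipschitz, and they become convex when $n|z|^2$ is added. For large $n$, only small $z'-z$ matter. On $U$ they are then continuous suprema of subharmonic translates, and hence subharmonic. It suffices to treat these families. Put $\Phi=\langle u,w\rangle$.

*Semiconvexity.* Given $z_0,z_1\in U$, take a basis adapted to both $u(z_0)$ and $u(z_1)$. For this basis, the function
$$\max_k\big[u_{\phi_k}(z)+w_{v_k}(z)\big]\tag{A2}$$
majorizes $\Phi$, equals it at $z_0$ and $z_1$, and becomes convex when $2n|z|^2$ is added. Hence $\Phi+2n|z|^2$ is convex.

*Countably many bases.* Each subspace in the flag of $u(z)$ has the form $\{\xi:u_\xi(z)<\rho\}$, where $\rho$ is rational and is not a value of $u(z)$. By equicontinuity, this subspace is unchanged when $z$ is moved to a nearby rational point. So only countably many flags occur. By a), $U$ is covered by countably many relatively closed sets, on each of which $\Phi$ coincides with one function (A2). Each such function is subharmonic and semiconvex.

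*The Laplacian.* By Alexandrov's theorem [18], a semiconvex function has a second-order Taylor expansion almost everywhere. Its distributional Hessian is a measure, whose density is the pointwise Hessian and whose singular part is nonnegative. If two such functions agree on a set, their expansions agree at every density point of that set where both exist. Thus $\Delta\Phi$ has a nonnegative density and a nonnegative singular part, and $\Phi$ is subharmonic. ∎

### Proof of Theorem 1

Clearly a) implies b).

**b) implies c).** Along a subsequence there are banks $H^L$ with $|\xi_m(H^L)-d_m|\le e^{-\alpha_mL+o(L)}$ on $I_m$. Let $\dot H^L\in\mathcal P_L$ be the derivative with respect to $\theta$. By (2) and F2,
$$L^{-1}\log|\xi_m(\dot H^L)|\le G_{I_m}-\alpha_m+o(1).$$
So the growth potential of $(\dot H^L)$ is admissible, and is at most $g$.

For $\zeta\in\mathbb T$, let $X_\zeta$ be the subspace $\{\xi:g_\xi(\zeta)<0\}$. Apply F1 to a basis of $X_\zeta$. This gives an open arc $U_\zeta\ni\zeta$ on which $\xi(\dot H^L)\to0$ uniformly, for each $\xi\in X_\zeta$.

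By compactness (Cousin's lemma), $\mathbb T$ has a finite partition into arcs $[z_{r-1},z_r]\subset U_{\zeta_r}$ with $\zeta_r\in[z_{r-1},z_r]$. We may include all endpoints of the $I_m$ among the $z_r$. The vectors $b_r=H^L(z_r)$ satisfy, up to errors tending to zero, the fixed finite linear system
$$\xi(b_r-b_{r-1})=0\quad(\xi\text{ in a basis of }X_{\zeta_r}),\qquad\xi_m(b_r)=d_m\quad(z_r\in I_m).$$
The range of a linear map in finite dimensions is closed, so the system has an exact solution. Let $D$ equal $b_{r-1}$ on $(z_{r-1},\zeta_r)$ and $b_r$ on $(\zeta_r,z_r)$. This step function satisfies c).

**c) implies a).** We use the $L_2$ norm with measure $d\theta/2\pi$.

*Step 1: Duality.* By the Hahn–Banach theorem, for each $L$ there are functions $\psi_m$ supported on $I_m$, with $\|\psi_m\|_2\le e^{\alpha_mL}$, that have the following two properties. The $V'$-valued function $\psi=\sum\psi_m\xi_m$ has Fourier coefficients $\hat\psi_k=0$ for $|k|\le L$, and
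$$\epsilon_L=\sum_md_m\int\psi_m\frac{d\theta}{2\pi}=\int\psi(D)\frac{d\theta}{2\pi}.\tag{A3}$$
Let
$$C_L(z)=\int\frac{e^{i\theta}\psi(e^{i\theta})}{e^{i\theta}-z}\frac{d\theta}{2\pi}.$$
This equals $\sum_{k>L}\hat\psi_kz^k$ for $|z|<1$ and $-\sum_{k<-L}\hat\psi_kz^k$ for $|z|>1$. Put $\omega=(1-e^{-2q})^{-1/2}$. By the Cauchy–Schwarz inequality, the transform of $\psi_m$ alone is at most $\omega e^{\alpha_mL}$ in modulus, and $|C_L|=O(\omega e^{L(A-q)})$.

Fix $0<\sigma<1/2$ and define
$$\tilde g=(1-2\sigma)g+\sigma\log(|z|+|z|^{-1})-\sigma(2A+1).\tag{A4}$$
This is a coupled potential, with $\tilde g_{\xi_m}<-\alpha_m$ on $I_m$ and $\tilde g_\xi\le(1-\sigma)q+O(1)$. Its dual $\tilde t$ is obtained from the dual $t$ of $g$ by the same formula, and it is equicontinuous.

*Step 2: A bound for $C_L$.* We claim that for any $z_0\in\mathbb C_0$, $v\ne0$ and $\varepsilon>0$, there is a neighborhood of $z_0$ in which
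$$|C_L(z)v|\le\omega(z)\,e^{L(\varepsilon-\tilde t_v(z_0))}\qquad(z\notin\mathbb T,\ L\text{ large}).\tag{A5}$$

Let $w$ be the growth potential of $(C_L)$ on $\mathbb C_0\setminus\mathbb T$. By Lemma 2, $\Phi=\max(\langle\tilde g,w\rangle,0)$ is subharmonic there. It vanishes near $0$ and $\infty$, because $w\le A-q$.

Fix $\zeta\in\mathbb T$, and write $C_L=C_L^{\rm near}+C_L^{\rm far}$, where the first part collects the terms with $\zeta\in I_m$. In a small disk $U$ about $\zeta$, the far part is holomorphic, and $\tilde g_{\xi_m}\le-\alpha_m$ for every near term. A near term contributes to $C_Lv$ only if $\xi_m(v)\ne0$, and then $\alpha_m\le-\tilde t_v$ throughout $U$. Hence
$$|C_L^{\rm near}(z)v|=O\big(\omega(z)e^{-L\tilde t_v(z')}\big)\qquad(z\notin\mathbb T,\ z'\in U).\tag{A6}$$

Let $w^{\rm far}$ be the growth potential of the far part on $U$. By (A6),
$$\max(w_v,-\tilde t_v)=\max(w_v^{\rm far},-\tilde t_v)\quad\text{on }U\setminus\mathbb T.$$
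By Lemma 2, $\Phi$ therefore agrees there with $\max(\langle\tilde g,w^{\rm far}\rangle,0)$, which is subharmonic on all of $U$. These local extensions are consistent, since subharmonic functions that agree almost everywhere are equal.

Thus $\Phi$ extends subharmonically to $\mathbb C_0$, and it vanishes by the maximum principle. It follows that $w_v\le-\tilde t_v$ off $\mathbb T$, and that $w_v^{\rm far}\le-\tilde t_v$ on $U$. Now F1 and (A6) give (A5).

*Step 3: A bound for the primitive.* The function $F_L(z)=\sum_{k>L}\hat\psi_kz^k/k$ is continuous for $|z|\le1$. It satisfies $zF_L'=C_L$ in the open disk, and $|F_L|=O(e^{L(A-q)})$. For $0<|z|\le1$ define, without regularization,
$$f_v(z)=\limsup_{L\to\infty}L^{-1}\log|F_L(z)v|,\qquad\Theta(z)=\langle\tilde g(z),f(z)\rangle .$$
Then $\Theta\le O(1)-\sigma q$. We claim that $\Theta\le0$. Suppose instead that $\mu=\sup\Theta>0$.

Fix $z_0$, and apply (A5), with $\varepsilon=\mu/4$, to a basis adapted to $-\tilde t(z_0)$. Integrate $F_L'$ along two segments that join $z_0$ to a nearby point $z$ through the open unit disk. The function $\omega$ is integrable on them. For all $z$ near $z_0$ in the closed disk, and all $v\neq 0$, we obtain
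$$\limsup L^{-1}\log|(F_L(z)-F_L(z_0))v|\le\frac\mu4-\tilde t_v(z_0)\le\frac\mu2-\tilde t_v(z).$$
By Lemma 2a), it follows that near $z_0$
$$\max\big(\Theta(z),\mu/2\big)=\max\big(\langle\tilde g(z),f(z_0)\rangle,\mu/2\big).$$
The right side is continuous in $z$. So the left side is continuous everywhere, and $\Theta$ attains the value $\mu$ at some point $z_0$.

For this $z_0$, the function $z\mapsto\langle\tilde g(z),f(z_0)\rangle$ has a local maximum at $z_0$ relative to the closed disk. Since $\tilde g(1/\bar z)=\tilde g(z)$, it has a local maximum in $\mathbb C_0$. But by (A4) and Lemma 2, it is the sum of a subharmonic function and $\sigma\log(|z|+|z|^{-1})$, whose Laplacian is strictly positive. This contradiction proves the claim.

Thus $f_v\le-\tilde t_v$ on $\mathbb T$. The same argument on $|z|\ge1$ gives the same bound for $F_L^-=\sum_{k<-L}\hat\psi_kz^k/k$.

*Step 4: Conclusion.* On $\mathbb T$, the function $(F_L+F_L^-)/i$ is a periodic primitive of $\psi$. Let $D$ have the jumps $v_r$ at the points $\zeta_r$. Integration by parts in (A3) gives
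$$\epsilon_L\le\sum_r\big|(F_L+F_L^-)(\zeta_r)\,v_r\big| .$$
By c), $t_{v_r}(\zeta_r)\ge0$, so $-\tilde t_{v_r}(\zeta_r)\le\sigma(2A+1)$. Hence $\limsup L^{-1}\log\epsilon_L\le\sigma(2A+1)$. Let $\sigma\to0$. ∎

### Proof of Theorem 2

The extremal potential is $g^{\alpha-\beta}-\alpha$. A step function that meets the specification equals $e_j$ on $P_j$, and lies in the line $e_j+\mathbb C\ell_j$ on $T_j$. It must therefore jump by a nonzero multiple of $\ell_j$ somewhere in the closure of $T_j$, and one jump there suffices. Such a jump is permitted exactly where $t^{\alpha-\beta}_{\ell_j}\ge\alpha$. This function is continuous, so Theorem 1 gives the criterion. For $\beta=\alpha$, the equivalence of a) and b) gives the stated limit. ∎

### Proof of Theorem 3

*Step 1: The minimizer.* Taking positive parts preserves (9b) and does not increase (9a), so $p,c\ge0$. Truncating both functions from above at a common positive level also preserves (9b), so Stampacchia's argument [19] shows that they are bounded.

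Decreasing rearrangement of $p$ in $x$ does not increase its Dirichlet integral [20]. It preserves the linear term and (9b). By uniqueness, $p$ is nonincreasing in $x$.

The first variation gives the following conditions.

- Both functions are harmonic, with zero normal derivative on the sides $x=\pi\kappa$ and $x=\pi/N$, respectively.
- On $y=0$, $0<x<a$, we have $\partial_y(p+y)=0$. There also $\partial_y(c+y)\ge0$, with equality where $c<\tau$.
- On $x=0$, we have $\partial_x(p+c)=0$. There $d=p-c$ satisfies $d\ge0$, $\partial_xd\le0$ and $d\,\partial_xd=0$.

The unilateral conditions are Signorini conditions on a flat boundary. Their solutions are $C^1$ up to the open boundary segments [21, Ch. 9].

The holomorphic function $(\partial_xd-i\partial_yd)^2$ is real on $x=0$. By reflection, its zeros on $x=0$, $y>0$ are isolated, unless $d$ is constant. Near a point where $d=0$ and $\nabla d\ne0$, we have $\partial_xd<0$. Hence, apart from a discrete set, each point of this side has a neighborhood in which one of the following holds:

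(i) $p>c$, and both functions have zero normal derivative on $x=0$;

(ii) $p\le c$, with equality on $x=0$.

*Step 2: A candidate for $g^\tau$.* Extend $p$ evenly about $x=\pi\kappa$. Let $x_j\in[0,\pi]$ be the angular distance from $\arg z$ to $\theta_j$, and put
$$R_j=q+p(x_j,q),\qquad Q=q+c(\min_jx_j,q).$$
For $\theta_{k-1}\le\arg z\le\theta_k$, define
$$\hat g_\xi=\max\big(\{R_j:\xi(\ell_j)\ne0\}\cup\{Q:\xi(e_k)\ne0\}\big).\tag{A7}$$
On the ray $\arg z=\theta_j$ the two choices of $k$ agree, because $R_j\ge Q$ there.

Let $Z$ consist of the points of these rays that correspond to the exceptional set of Step 1, together with the centers and endpoints of the $T_j$. This set is closed in $\mathbb C_0$ and countable. We show that near every other point, $\hat g$ has a fixed adapted basis, on which its values are harmonic off $\mathbb T$.

The two largest distances $x_j$ add up to $2\pi\kappa$. The corresponding two $R_j$ are therefore equal, and by monotonicity they are the smallest. Since $\sum\ell_j=0$, no form is nonzero on exactly one $\ell_j$. So, if $x_n$ is a largest distance at the given point, the term $R_n$ can be omitted from (A7) throughout a neighborhood. The remaining vectors $\ell_j$, $j\ne n$, and $e_k$ form a basis of $V$, and its dual basis is adapted to $\hat g$. This settles the points off the rays.

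Now take a point of the ray $\theta_j$. In case (i), $R_j>Q$ nearby. We can then use $e_j$ in place of $e_k$ on both sides, and $R_j$ and $Q$ are harmonic across the ray.

In case (ii), $R_j\le Q$ nearby. We replace the vectors $\ell_j,e_k$ by $e_j,e_{j+1}$. To $e_j$ we attach $Q$ for $\arg z\le\theta_j$ and $R_j$ for $\arg z\ge\theta_j$, and to $e_{j+1}$ we attach them in the opposite order. This does not change (A7). Both attached functions are harmonic, by even reflection of $p+c$ and odd reflection of $d$.

Across $\mathbb T\setminus Z$, the functions in use are subharmonic. They either vanish on the circle and are nonnegative nearby, or they satisfy the conditions of Step 1. Moreover, $R_j$ is harmonic across $T_j\setminus Z$, and so is $Q$ wherever $Q<\tau$.

By F3, $\hat g$ extends to a coupled potential on $\mathbb C_0$, with $\hat g_\xi-q$ bounded for $\xi\ne0$. It vanishes on the passbands. On $T_j$ only $R_j$ and $Q$ can be nonzero, and $\hat g_\Sigma=Q\le\tau$. So (7) holds, the finitely many points of $Z\cap\mathbb T$ being covered by F2. Hence $\hat g\le g^\tau$.

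*Step 3: Maximality.* Let $\Phi=\max_{\xi\ne0}(g^\tau_\xi-\hat g_\xi)$. Off $Z$, it is locally the maximum of $g^\tau_\phi-\hat g_\phi$ over the adapted basis of Step 2. Each of these continuous functions is either subharmonic near the point in question, or nonpositive at that point. Off $\mathbb T$ the first alternative holds, and on a passband the second holds. On $T_j$ there are three cases.

- The form dual to $\ell_j$ has the harmonic value $R_j$.
- The form dual to $e_k$ is $\Sigma$. Either $Q$ is harmonic nearby, or $Q=\tau\ge g^\tau_\Sigma$ at the point.
- Every other basis form annihilates $e_j$ and $e_{j+1}$, so (7) gives $g^\tau_\phi\le0=\hat g_\phi$.

Thus, for each $\varepsilon>0$, the function $\max(\Phi,\varepsilon)$ is bounded and subharmonic off $Z$. By F3 it is constant, and it equals $\varepsilon$ on the passbands. So $g^\tau=\hat g$, and $t^\tau_{\ell_j}=p(x_j,0)$ on $T_j\setminus Z$. This proves a).

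*Step 4: The threshold.* Drop the last constraint in (9b), so that the problem separates. With $\chi=x+iy$, the minimizer in $p$ is given by
$$p_0+y=2\kappa\operatorname{Re}\operatorname{arccosh}\frac{\cos(\chi/2\kappa)}{\cos(a/2\kappa)},\tag{A8}$$
since this function satisfies the required boundary conditions. It has $p_0(0,0)=\gamma(\kappa,a)$, and it tends to $2\kappa\log\sec(a/2\kappa)$ as $y\to\infty$.

For $0\le s\le a$, let
$$c_s+y=\operatorname{Im}\int_a^\chi\Lambda,\qquad\Lambda(\chi)=\left(\frac{\cos Ns-\cos N\chi}{\cos Na-\cos N\chi}\right)^{1/2},$$
where $\Lambda\to1$ as $y\to\infty$. On the boundary of the half-strip, $\Lambda=-i\lambda_s$ on $(s,a)$, and $\Lambda$ is real and nonnegative elsewhere. So $c_s$ is the separate minimizer for $\tau=\tau(s)\triangleq\int_s^a\lambda_s$. For $\tau\ge\tau(0)$ the separate minimizer is $c_0$.

The mean of $c_s$ over $x$ does not depend on $y$. Hence $c_s$ tends to
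$$m(s)\triangleq\frac N\pi\int_s^ax\,\lambda_s(x)\,dx$$
as $y\to\infty$. Both $\tau(s)$ and $m(s)$ are continuous and strictly decreasing, and they vanish at $s=a$. The function $c_0$ is (A8) with $1/N$ in place of $\kappa$. Since $x^{-1}\log\sec x$ increases and $1/N<\kappa$,
$$m(0)=\frac2N\log\sec\frac{Na}2>2\kappa\log\sec\frac a{2\kappa}.$$
So (10) has a unique solution.

On $x=0$, both $\partial_y(c_s+y)$ and $\partial_y(p_0+y)$ are positive, and
$$[\partial_y(c_s+y)]^{-2}-1=\frac{\cos Ns-\cos Na}{\cosh Ny-\cos Ns}\le\frac{\sin^2(Na/2)}{\sinh^2(Ny/2)}<\frac{\sin^2(a/2\kappa)}{\sinh^2(y/2\kappa)}=[\partial_y(p_0+y)]^{-2}-1 .$$
The strict inequality follows from $|\sin nx|\le n|\sin x|$ and $\sinh nx>n\sinh x$, with $n=N-1=N\kappa$.

Thus $p_0-c_s$ strictly decreases along $x=0$. The dropped constraint therefore holds if and only if it holds as $y\to\infty$, that is, if and only if $\tau\le\tau_*$. In that case $p=p_0$, and $\Gamma(\tau)=\gamma(\kappa,a)$.

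The strict decrease also gives $\tau_*=c_{s_*}(0,0)<p_0(0,0)$. The lower bound on $\tau_*$ follows from $(Na/\pi)\tau_*\ge m(s_*)\ge a^2/(4\kappa)$.

Now let $\tau>\tau_*$. Nonnegative variations of $p$ preserve the last constraint in (9b). So $p-p_0$ is a weak supersolution of the homogeneous mixed boundary problem, and is nonnegative. Reflect it evenly in $x=0$ and in the segment $|x|<a$, $y=0$. By the strong minimum principle, either $p\equiv p_0$, or $p-p_0$ has a positive lower bound near $(0,0)$.

If $p\equiv p_0$, the first variation in $p$ vanishes. Any variation of $c$ can be accompanied by a variation of $p$ with the same trace on $x=0$. So $c$ would be the separate minimizer, which violates the last constraint. Hence $\Gamma(\tau)>\gamma(\kappa,a)$, and b) is proved.

*Step 5: Separate design.* Let $E=\mathbb T\setminus(T_{j-1}\cup T_j)$. By Theorem 1 for one filter, separate design has the exponent $\sup_{T_j}G_E$. We have $t^\tau_{\ell_j}\le g^\tau_{e'_j}\le G_E$, so a) gives $\Gamma(\tau)\le G_E(e^{i\theta_j})$.

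Let $z^*$ be the reflection of $z$ in the line through $0$ and $e^{i\theta_j}$. Since $N\ge3$, one open half-plane bounded by this line contains $T_{j-1}$. In that half-plane, $G_E(z)-G_E(z^*)$ is bounded, and it is harmonic off $\mathbb T\setminus T_j$. Its boundary values are zero, except on $T_{j-1}$, where they are positive. By Hopf's lemma, $\partial_\theta G_E\ne0$ at $e^{i\theta_j}$. So $G_E(e^{i\theta_j})<\sup_{T_j}G_E$, which proves c). ∎

### Proof of Theorem 4

Let $T$ be the arc $(-a,a)$, and let $G=G_{\mathbb T\setminus T}$. This function is the right side of (A8) with $\kappa=1$, and its maximum on $\mathbb T$ is $\gamma(1,a)$.

*The exponent of window designs.* The trigonometric polynomial
$$\cosh\left(2L\operatorname{arccosh}\frac{\cos(\theta/2)}{\cos(a/2)}\right)$$
is bounded by $1$ off $T$, and its mean is $e^{\gamma(1,a)L+o(L)}$. After normalization, it gives a design with error at most $e^{-\gamma(1,a)L+o(L)}$.

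Conversely, let a design (11) have min–max error $\delta$. By (2),
$$2\pi\dot H_j=W(\theta-\theta_{j-1})-W(\theta-\theta_j)=O(L^2\delta)\quad\text{off }T_{j-1}\cup T_j.\tag{A9}$$
Call the differences $\theta_j-\theta_k$, $j\ne k$, *steps*. Suppose that $x,x'\notin T$ and $x'-x=\theta_j-\theta_k$. The point $\theta=x+\theta_j$ lies in at most one transition band, and the index of that band is neither $j$ nor $k$. One of the two cyclic routes from $j$ to $k$ avoids this index. Summing (A9) along that route gives $W(x)-W(x')=O(L^2\delta)$.

If $x\in T$, then all its neighbors $x+\theta_j-\theta_k$ lie outside $T$, because the centers are more than $2a$ apart. Two neighbors with the same $j$, or with the same $k$, differ by one step. Since $N\ge3$, any two neighbors are joined by at most three such steps. A path of steps with endpoints outside $T$ can therefore be diverted around each of its visits to $T$.

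Consequently, for any fixed sum of steps $h$,
$$W(x+h)-W(x)=O_h(L^2\delta)\qquad\text{whenever }x,\ x+h\notin T.$$
By the irrationality assumption, $h>0$ can be taken arbitrarily small modulo $2\pi$. Applying F2 to the complement of $(-a-h,a)$ gives
$$|W(x+h)-W(x)|=O_h\big(L^2\delta\,e^{L\gamma(1,a+h/2)}\big)\qquad\text{for all }x.$$
For small $h$, a bounded number of shifts by $h$ moves any frequency into a passband, where (A9) holds. So $\sup|\dot H_j|$ obeys the same bound. Since $H_j$ varies by at least $1-2\delta$, we get $\liminf L^{-1}\log\delta\ge-\gamma(1,a+h/2)$. Let $h\to0$.

*The optimal bank is better.* Put $G_j(z)=G(ze^{-i\theta_j})$. Near $0$,
$$G(z)=q+2\log\sec(a/2)+(1-\cos a)\operatorname{Re}z+O(|z|^2).$$
For small $r>0$, there is therefore a small closed disk $K_j$ about $-re^{i\theta_j}$ on which $G_j<G_k$ for all $k\neq j$. These disks are disjoint.

Let $\Psi_j$ be the Green potential of area measure on $K_j$, in the complement of the arc $\mathbb T\setminus T_j$ in the Riemann sphere. It is continuous, zero on that arc, and positive elsewhere. Put $R_j=G_j+\varepsilon\Psi_j$, with $\varepsilon>0$ so small that $R_j<R_k$ on $K_j$ for all $k\ne j$. Each $R_j$ is subharmonic off $K_j$. Define
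$$u_\xi=\max\{R_j:\xi(\ell_j)\ne0\},$$
where the maximum of the empty set is $-\infty$.

Near $K_j$ the term $R_j$ can be omitted, since no form is nonzero on $\ell_j$ alone. Hence $u$ is a coupled potential, and it satisfies (7) with $\tau=0$. It follows that $t^0_{\ell_j}\ge R_j$, and
$$\Gamma(0)\ge\gamma(1,a)+\varepsilon\min_j\Psi_j(e^{i\theta_j})>\gamma(1,a).\qquad∎$$
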